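# Sharp bounds for the semidefinite approximation of kernel-based proximity functions in semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Kernel-based interior-point methods for semidefinite optimization use a neighborhood $\Psi\le\tau$ of the central path. We ask how much the threshold must grow when this condition is replaced by a problem-independent system of linear matrix inequalities, of any size, in the primal and dual matrices and the duality gap. For the kernel $\psi_r$ of Bounibane and Chalekh, with $r\ge e$ and matrix order $n\ge6$ fixed, the optimal factor lies asymptotically between $\lfloor n/2\rfloor-1$ and $(n+1)/2$ as $\tau\to\infty$. For the large-update parameters $\tau=\Theta(n)$ and $\log r=\Theta(\log n)$, the optimal new threshold is $\Omega(n^2/\log^2n)$ and $\mathcal O(n^2)$. The bounds $\lfloor n/2\rfloor-1$ and $(n+1)/2$ also hold for the best semidefinite approximation ratio of $\operatorname{tr}(XS)^{-p}$, for rational $p>0$ and $n\ge6$.

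**Keywords** Semidefinite optimization, Kernel functions, Proximity functions, Spectrahedral shadows, Sums of squares.

**AMS 2010 subject classifications** 90C22, 90C51, 14P10

## 1. Introduction

Consider the primal and dual semidefinite optimization (SDO) problems

$$(P)\quad \min\{\operatorname{tr}(CX):\ \operatorname{tr}(A_iX)=b_i,\ 1\le i\le m,\ X\succeq0\},$$

$$(D)\quad \max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.$$

Bounibane and Chalekh [4] solve them by a large-update method built on the kernel

$$\psi_r(z)=\frac{z^2-1}{2}+\varphi_r(z),\qquad \varphi_r(z)=-\int_1^z r^{1/w-1}\,dw,\qquad r\ge e. \tag{1}$$

The case $r=e$ appears in Bai et al. [1]. The proximity function is $\Psi_r=\sum_i\psi_r(v_i)$, where $v_1\le\dots\le v_n$ are the square roots of the eigenvalues of $XS/\mu$.

The splitting (1) is used in [4, Lemma 4]. Its first term contributes the duality gap, which is affine on the feasible set. Its second term is convex and decreasing, and the sums $v_1+\dots+v_k$ are jointly concave in $(X,S)$ by a theorem of Uhlmann [14]. So the neighborhood $\Psi_r\le\tau$ is convex. We ask: *how accurately can SDO express its own proximity condition?*

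Many matrix functions have exact semidefinite descriptions, among them Lieb's functions with rational exponents and the fidelity $\operatorname{tr}(XS)^{1/2}$; see Fawzi and Saunderson [7]. The matrix logarithm has accurate semidefinite approximations [8]. Scheiderer [13] found the first convex semialgebraic sets without an exact description, and further examples are given in [3, 6, 11]. Those results do not measure the error of the best description. To our knowledge, that error has not been determined for the functions studied here.

Let $\tau_r^*(n,\tau)$ be the best bound on $\Psi_r$ that can be guaranteed by a problem-independent system of linear matrix inequalities (LMIs) accepting every pair with $\Psi_r\le\tau$. We prove the following for $r\ge e$ and $\tau\ge1$.

- For $n\ge3$, we have $\tau_r^*\le\frac{n+1}2\tau+n$.
- For fixed $n\ge6$ and $r$, we have $\liminf_{\tau\to\infty}\tau_r^*/\tau\ge\lfloor n/2\rfloor-1$.
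- For $\tau=\Theta(n)$ and $\log r=\Theta(\log n)$, as in the parameter choice of [4], we have $\tau_r^*=\Omega(n^2/\log^2n)$.

The lower bounds hold whatever the size of the LMIs. By contrast, the loss can be made arbitrarily small for the logarithmic kernel, and for $\psi_r$ in linear optimization.

Section 2 gives the definitions and two tools. Section 3 treats the kernel and the upper bound, and Section 4 proves the lower bounds. Section 5 considers other barrier functions, and Section 6 concludes.

We write $\mathbf S^n$ for the real symmetric matrices of order $n$, $I$ for the identity and $E_{ij}$ for the matrix units. Unmarked norms and inner products are Euclidean or Frobenius. A *positive pair* is a pair $(X,S)$ of positive definite matrices.

## 2. Preliminaries

### 2.1. Semidefinite tests of proximity

After replacing $S$ by $S/\mu$, we take $\mu=1$. We call $(v_1,\dots,v_n)$ the *spectrum* of a positive pair. It is invariant under the linear action

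$$g\cdot(X,S)=(gXg^T,\ g^{-T}Sg^{-1}),\qquad g\in GL_n(\mathbb R).$$

By Nesterov–Todd scaling, every orbit contains a pair with $X=S$ diagonal. A *kernel* is a twice differentiable convex function $\psi$ on $(0,\infty)$ with $\psi(1)=\psi'(1)=0$ that tends to infinity at both ends. We put $\Psi(X,S)=\sum_i\psi(v_i)$.

**Definition 1**
A *shadow* (spectrahedral shadow) is an affine image of the solution set of an LMI. A *test* is a shadow $K\subseteq\mathbf S^n\times\mathbf S^n\times\mathbb R$. It *accepts* a positive pair if $(X,S,\operatorname{tr}(XS))\in K$.

Since $\operatorname{tr}(XS)=\operatorname{tr}(CX)-b^Ty$ at feasible points, a test can be appended to any problem of order $n$ as a system of LMIs with auxiliary variables. Every positive pair is feasible for some problem.

**Definition 2**
Put

$$\tau_\psi^*(n,\tau)=\inf_K\ \sup\{\Psi(X,S):\ K\text{ accepts }(X,S)\},$$

where $K$ ranges over the tests accepting all positive pairs with $\Psi\le\tau$. For $\psi=\psi_r$ we write $\tau_r^*$.

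The test may depend on $n$, $\tau$ and $\psi$, but not on the problem data. Clearly $\tau_\psi^*\ge\tau$.

**Remark 1**
For the logarithmic kernel, $\Psi=\frac12(\operatorname{tr}(XS)-n)-n\log\Gamma$ with $\Gamma=(\det X\det S)^{1/(2n)}$. The hypograph of $\Gamma$ is a shadow [2], and $\Gamma$ stays in a compact interval of $(0,\infty)$ when $\Psi\le\tau$. Approximating $-\log$ on that interval by finitely many tangents gives $\tau^*_\psi=\tau$. For $\psi_r$ and diagonal pairs, the constraints $z_i^2\le X_{ii}S_{ii}$ and tangents of $\varphi_r$ likewise give an arbitrarily small loss.

### 2.2. Two tools

We use semialgebraic choice and smooth cylindrical cell decomposition [5]. The first lemma is known [9, 13], and we recall its proof.

**Lemma 1**
Let $K$ be a nonempty shadow. There is a finite-dimensional space $\mathcal W$ of semialgebraic functions on $K$ such that every affine function $\ell\ge0$ on $K$ equals $\|F\|^2$ on $K$, for a vector $F$ with components in $\mathcal W$. These functions $\ell$ themselves form a shadow.

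*Proof*
Write $K=\pi\{x:\mathcal A(x)\succeq0\}$. Passing to the affine hull and removing the common kernel, we may assume $\mathcal A(0)\succ0$. By semidefinite duality, $\ell\ge0$ on $K$ if and only if $\ell(\pi x)=\beta+\operatorname{tr}(B\mathcal A(x))$ identically, for some $\beta\ge0$ and $B\succeq0$. This proves the last assertion. Choose a semialgebraic preimage $x(w)$ of each $w\in K$ with $\mathcal A(x(w))\succeq0$. Let $\mathcal W$ be spanned by $1$ and the entries of $\mathcal A(x(w))^{1/2}$, and take $F=(\sqrt\beta,\ B^{1/2}\mathcal A(x(w))^{1/2})$. □

Let $Q$ be a compact box with nonempty interior. To *shrink* $Q\times(0,t_0)$ means to replace it by a subset of the same form.

**Lemma 2**
Let $f(x,t)$ be semialgebraic on $Q\times(0,t_0)$, and let $d\ge1$. After shrinking, $f$ is $C^d$ and has constant sign. If $f$ is bounded, then after shrinking its $x$-derivatives of order at most $d$ are bounded.

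*Proof*
Take a cell decomposition, with $t$ as last coordinate, adapted to the domain and to the smoothness and sign of $f$. Over an open base cell in $Q$, the cell just above $t=0$ has the form $0<t<h(x)$ with $h$ continuous. It contains a set of the required form.

Now let $f$ be bounded, and apply the first assertion to $\partial^2f/\partial x_i^2$. Then $f$ is convex or concave in $x_i$, so $\partial f/\partial x_i$ is bounded on a smaller concentric box, uniformly in $t$. This derivative is semialgebraic, and the argument can be repeated. □

## 3. Properties of the kernel function and the upper bound

### 3.1. Kernel function properties

For $r\ge e$ and $\tau\ge1$, set

$$\chi_r(z)=\psi_r(\min\{z,1\}),\qquad \Lambda=\log r\,\Big(1+\frac{\log4\tau}{\log r}\Big)^2 .$$

**Lemma 3**
(a) The function $\chi_r$ is nonnegative, nonincreasing and convex, and $x\mapsto\chi_r(e^x)$ is convex.

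(b) For $z\ge1$, we have $\psi_r(z)\le z^2/2\le1+2\psi_r(z)$.

(c) If $v\le1$ and $\psi_r(v)\le\tau$, then $|\psi_r'(v)|\le7\Lambda\tau$.

*Proof*
Put $q=\log r\ge1$. We have $\psi_r''\ge1$ and $\psi_r'(1)=0$. As noted in [4, Lemma 1],

$$z\psi_r''+\psi_r'=2z+(q/z-1)r^{1/z-1}>0\qquad(z\le1).$$

This gives (a). Part (b) follows from (1), from $z^2/2\le1+(z-1)^2$, and from $\psi_r(z)\ge(z-1)^2/2$.

For (c), put $\beta=r^{1/v-1}\ge|\psi_r'(v)|$. Then

$$\varphi_r(v)=\int_1^{1/v}e^{q(x-1)}x^{-2}dx\le\tfrac32\tau .$$

Since $x^2\le4e^{(x-1)/2}$ for $x\ge1$, the integral is at least $(\sqrt\beta-1)/(2q)$. Hence $\sqrt\beta\le4q\tau$, and

$$1/v=1+(\log\beta)/q\le2\big(1+(\log4\tau)/q\big).$$

The integral is also at least $v^2(\beta-1)/q$. Therefore $\beta\le1+6\Lambda\tau\le7\Lambda\tau$. □

### 3.2. An approximation by 2n matrix inequalities

Factor a positive pair as $X=UU^T$ and $S=W^TW$, with $U$ and $W$ upper triangular. The triangular matrix $Z=WU$ has singular values $v_1,\dots,v_n$. Let $\sigma_i$ and $\sigma_i'$ be the smallest singular values of its leading and trailing $i\times i$ blocks. Let $P_i$ and $P_i'$ consist of the first and the last $i$ columns of $I$. For $z\ge0$,

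$$\sigma_i\ge z\iff\begin{pmatrix}X&zP_i\\ zP_i^T&P_i^TSP_i\end{pmatrix}\succeq0,\qquad
\sigma_i'\ge z\iff\begin{pmatrix}S&zP_i'\\ zP_i'^T&P_i'^TXP_i'\end{pmatrix}\succeq0. \tag{2}$$

Indeed, the leading block of $Z$ is $W_{11}U_{11}$, where $W_{11}^TW_{11}=S_{11}$ and $U_{11}U_{11}^T$ is the Schur complement of $X_{22}$ in $X$. Both sides of the first equivalence say that $U_{11}U_{11}^T\succeq z^2S_{11}^{-1}$. The second equivalence is symmetric.

**Lemma 4**
Let $\chi\ge0$ be nonincreasing, with $\chi(e^x)$ convex. Put

$$\Phi=\sum_{i=1}^n\chi(v_i),\qquad G=\frac12\sum_{i=1}^n\big(\chi(\sigma_i)+\chi(\sigma_i')\big).$$

Then $\sigma_i,\sigma_i'\ge v_1$ for all $i$, and $\Phi\le G\le\frac{n+1}2\Phi$.

*Proof*
Passing to a submatrix cannot increase the $i$th largest singular value. Thus $\sigma_i,\sigma_i'\le v_{n-i+1}$, which gives $\Phi\le G$.

For $i<n$, the block triangular matrix $Z^{-1}$ has diagonal blocks of operator norms $1/\sigma_i$ and $1/\sigma_{n-i}'$. Hence $\sigma_i,\sigma'_{n-i}\ge v_1$. Compress $Z^{-1}$ using the top left and right singular vectors of these two blocks. The result is a triangular $2\times2$ matrix with determinant $1/(\sigma_i\sigma'_{n-i})$, whose singular values are at most $1/v_1$ and $1/v_2$. So $\sigma_i\sigma'_{n-i}\ge v_1v_2$. Weak majorization of the logarithms now gives

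$$\chi(\sigma_i)+\chi(\sigma_{n-i}')\le\chi(v_1)+\chi(v_2)\le\Phi .$$

Sum over $i<n$ and use $\sigma_n=\sigma_n'=v_1$. □

**Theorem 1**
For $n\ge3$, $r\ge e$ and $\tau\ge1$, we have $\tau_r^*(n,\tau)\le\frac{n+1}2\tau+n$.

*Proof*
Take $\chi=\chi_r$. Lemmas 3 and 4 give

$$\Psi_r\le G+\tfrac12\operatorname{tr}(XS)\le\tfrac{n+1}2\Phi+2(\Psi_r-\Phi)+n\le\tfrac{n+1}2\Psi_r+n .$$

Define $z_0$ by $\chi_r(z_0)=\tau$. Choose a convex piecewise linear $\hat\chi$ with $\chi_r-\varepsilon\le\hat\chi\le\chi_r$ on $[z_0,\infty)$. Let $K$ consist of the triples $(X,S,t)$ for which some $z_i,z_i'\ge z_0$ satisfy the respective LMIs in (2) and

$$\frac12\sum_{i=1}^n\big(\hat\chi(z_i)+\hat\chi(z_i')\big)+\frac t2\le\frac{n+1}2\tau+n .$$

Pairs with $\Psi_r\le\tau$ are accepted, with $z_i=\sigma_i$ and $z_i'=\sigma_i'$. Every accepted pair has $\Psi_r\le\frac{n+1}2\tau+n+n\varepsilon$. Let $\varepsilon\to0$. □

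## 4. Analysis of arbitrary semidefinite tests

### 4.1. Reduction to polynomial sums of squares

Let $N$ be the group of block upper triangular matrices with five identity blocks of prescribed sizes on the diagonal. Its free entries serve as coordinates, and $g^{-1}$ is polynomial in $g$.

The next lemma adapts the Taylor expansion argument of [13, 6]. Here the expansion is made at a point that moves to infinity in $N$. A related use of torus translations appears in [3].

**Lemma 5**
Let $K\subseteq\mathbf S^n\times\mathbf S^n$ be a shadow containing $N\cdot w_0$. Suppose that $\ell(\tilde w)\ge0$ for every affine $\ell$ such that $g\mapsto\ell(g\cdot w_0)$ is a sum of squares of polynomials on $N$. Then $\tilde w$ lies in the closure of $N\cdot K$.

*Proof*
Let $\delta_t$ be the automorphism of $N$ that multiplies block $(i,j)$ by $t^{j-i}$. Regard the space $\mathcal W$ of Lemma 1 as a space of functions on $N$ through $g\mapsto g\cdot w_0$. Let $\phi:N\to\mathbb R^M$ list a basis, and put $\phi_t(x)=\phi(\delta_{1/t}x)$. By Lemma 2, there is a box $Q\subset N$ on which $\phi_t$ is continuous for all small $t$.

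In the compact set $\phi_t(Q)$, choose a basis of its span with maximal volume. Cramer's rule gives points $x_i(t)\in Q$ and coefficients $|c_i|\le1$ such that

$$f(\delta_{1/t}x)=\sum_{i=1}^Mc_i(x,t)\,f(\delta_{1/t}x_i(t))\qquad(f\in\mathcal W,\ x\in Q). \tag{3}$$

Unused coefficients are zero. We may choose the $x_i$ and $c_i$ semialgebraically. By Lemma 2, the $x$-derivatives of the $c_i$ up to order five are uniformly bounded on a smaller box, for small $t$. Fix an interior point $y$ of that box and put $y_t=\delta_{1/t}y$.

Suppose that $\tilde w$ has distance $\varepsilon>0$ from $N\cdot K$. Separation gives affine functions $\ell_t\ge0$ on the convex sets $y_t^{-1}\cdot K$, with unit gradients and $\ell_t(\tilde w)=-\varepsilon$. They form a bounded family. By Lemma 1,

$$\ell_t(y_t^{-1}g\cdot w_0)=\|F_t(g)\|^2,$$

where the components of $F_t$ lie in $\mathcal W$. For $x\in Q$, the matrix $y_t^{-1}\delta_{1/t}x=\delta_{1/t}(y^{-1}x)$ and its inverse are $\mathcal O(t^{-4})$. Hence $\|F_t(\delta_{1/t}x)\|=\mathcal O(t^{-4})$ uniformly on $Q$.

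Fix $g\in N$ and apply (3) at $x=y\,\delta_tg$. This point is affine in $g$ and equals $y+\mathcal O(t)$. Replace each $c_i(\cdot,t)$ by its Taylor polynomial of degree four at $y$. We obtain a polynomial vector $R_t$ of degree at most four, independent of the fixed $g$, with

$$F_t(y_tg)=R_t(g)+\mathcal O(t^5\cdot t^{-4}).$$

Since $\|F_t(y_tg)\|^2=\ell_t(g\cdot w_0)$ is bounded, $\|R_t(g)\|^2-\ell_t(g\cdot w_0)\to0$.

Along a sequence $t\to0$ we have $\ell_t\to\ell$. The cone of sums of squares of degree at most eight is closed under pointwise limits, so $\ell(g\cdot w_0)$ belongs to it. But $\ell(\tilde w)=-\varepsilon$, a contradiction. □

### 4.2. Copying a small eigenvalue

Give $N$ the block sizes $(k,1,j,1,k)$, where $k\ge1$ and $j\ge2$. Merge them into three groups of sizes $(k+1,j,k+1)$. Order the basis of the first group as $e_1,\dots,e_k,e_0$, and that of the third as $e_0,e_1,\dots,e_k$. The positions of $e_l$ in these two groups are denoted by $l$ and $\bar l$.

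For $\xi,\eta\in\operatorname{span}(e_1,\dots,e_k)$, put $u=I+\xi e_0^T$ and $\bar u=I+e_0\eta^T$. For arbitrary matrices $a,b,c,d$ of matching sizes, define

$$g=\begin{pmatrix}u&ua&uc\bar u\\0&I&b\bar u\\0&0&\bar u\end{pmatrix},\qquad
h=\begin{pmatrix}u^{-1}&-a&d\\0&I&-b\\0&0&\bar u^{-1}\end{pmatrix}.$$

Then $g\in N$, and $h=g^{-1}$ exactly when $c+d=ab$. Given $w_0=(X_0,S_0)$ and $\ell(X,S)=\operatorname{tr}(AX)+\operatorname{tr}(BS)+\gamma$, put

$$\mathcal Q(g,h)=\ell(gX_0g^T,\ h^TS_0h).$$

The assumption $j\ge2$ below is related to the result of Piani and Mora [12] that tensoring a positive, not completely positive map with a two-dimensional identity never gives a decomposable map.

**Lemma 6**
If $\mathcal Q(g,g^{-1})$ is a sum of squares of polynomials on $N$, then there is a polynomial matrix $Y=Y(\xi,\eta)$ such that

$$\mathcal Q(g,h)+\langle Y,\ c+d-ab\rangle\ge0\qquad\text{for all }\xi,\eta,a,b,c,d. \tag{4}$$

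*Proof*
Write $\mathcal Q(g,g^{-1})=\|F\|^2$ with $F$ polynomial in $(\xi,\eta,a,b,c)$. For fixed $\xi,\eta$,

$$\|F\|=\mathcal O(1+\|a\|+\|b\|+\|c\|+\|ab\|).$$

Substituting $(ta,tb,t^2c)$ and letting $t\to\infty$ shows that $F$ is an affine function of $(a,b,c)$ plus a quadratic form $F_2(a,b)$. With $c=0$, it also shows that $F_2$ vanishes whenever $ab=0$. In particular, $F_2$ is bilinear.

For $a=x\omega^T$ and $b=\omega'y^T$, the form $F_2$ vanishes when $\omega\perp\omega'$, so it is proportional to $\omega^T\omega'$. Hence $F_2$ is a linear function of $ab$. Replace $ab$ by $M=c+d$ in $F$. This gives a vector $\hat F$ that is affine in $(a,b,c,M)$ and polynomial in $(\xi,\eta)$.

The polynomial $R=\|\hat F\|^2-\mathcal Q(g,h)$ has degree at most two in $(a,b,c,M)$, and it vanishes when $M=ab$. Group its terms by their degrees in $a$, $b$ and $c$ after this substitution. Only the types $M$ and $ab$ fall into the same group. Every other type must vanish separately under the substitution, and we claim that it is zero. This is immediate for types without $M$. There are three other cases.

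- Type $cM$ is zero because the products $ab$ span all matrices.
- Type $MM$ is a quadratic form vanishing on all matrices of rank at most two. Polarization on pairs of rank-one matrices shows that it is zero.
- For type $aM$, let $b$ have only row $s$ nonzero. Then $ab$ is an arbitrary rank-one matrix, and the columns of $a$ other than column $s$ are free. Their coefficients vanish. Since $j\ge2$, varying $s$ covers all columns. Type $bM$ is symmetric.

Thus $R=\langle Y,M-ab\rangle$, with $Y$ polynomial in $(\xi,\eta)$. The left side of (4) equals $\|\hat F\|^2$. □

Now fix positive numbers $v,z,T,L$. Choose a position $o$ in the middle group, and middle positions $s(1),\dots,s(k)$ different from $o$, with repetitions allowed. Let $X_0$ and $S_0$ be diagonal, with the following entries, where $1\le l\le k$.

| Position | $l$ | $\bar l$ | $o$ | $0$ | all others |
|---|---|---|---|---|---|
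| $X_0$ | $T^2/L$ | $L$ | $v$ | $z$ | $T$ |
| $S_0$ | $L$ | $T^2/L$ | $v$ | $z$ | $T$ |

The spectrum of $w_0$ consists of $v$, $z$ and $n-2$ copies of $T$. With $g_0=I+\sum_{l=1}^kE_{l\bar l}$, define

$$\tilde X=g_0X_0g_0^T+\sum_{l=1}^k\big(vE_{ll}+LE_{s(l)s(l)}\big),\qquad
\tilde S=S_0+\sum_{l=1}^k\big(vE_{\bar l\bar l}+LE_{s(l)s(l)}\big).$$

**Lemma 7**
Inequality (4) implies $\ell(\tilde X,\tilde S)\ge0$.

*Proof*
Put $\rho=1+\|\xi\|+\|\eta\|$. Taking $a=b=c=0$ and $\|d\|=\rho$ in (4) gives $\|Y\|=\mathcal O(\rho)$. Therefore

$$Y=Y_0+Y_1(\xi)+Y_2(\eta),$$

with $Y_1$ and $Y_2$ linear. Taking $a=b=d=0$ and $\|uc\bar u\|=\rho$ shows in the same way that $u^{-T}Y\bar u^{-T}$ is affine in $(\xi,\eta)$. Its $(0,0)$ entry is $(e_0-\xi)^TY(e_0-\eta)$. The coefficient of $\xi_l\eta_l$ in this entry must vanish, so

$$e_l^TY_0e_l=\alpha_l+\beta_l,\qquad \alpha_l=e_0^TY_1(e_l)e_l,\qquad\beta_l=e_l^TY_2(e_l)e_0. \tag{5}$$

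Next let $\omega$ be the unit vector of a middle position $s$. In (4), take $c=d=0$, $a=t\,x\omega^T$ and $b=t\,\omega y^T$, and let $t\to\infty$. We obtain

$$x^TYy\le\operatorname{tr}(Ag_1X_0g_1^T)+\operatorname{tr}(Bh_1^TS_0h_1). \tag{6}$$

Here only the blocks $(1,2)$ and $(2,3)$ of $g_1$ and $h_1$ are nonzero. For $g_1$ they are $(ux)\omega^T$ and $\omega(\bar u^Ty)^T$. For $h_1$ they are $-x\omega^T$ and $-\omega y^T$.

With $\xi=e_l/\varepsilon$ and $\varepsilon\to0$, consider two limits.

- (A) If $x=\varepsilon e_0$, then $(x,ux)\to(0,e_l)$, and $x^TY\to e_0^TY_1(e_l)$ for fixed $\eta$.
- (B) If $x=e_l-\varepsilon e_0$, then $(x,ux)\to(e_l,0)$.

The same two limits are available for $(y,\bar u^Ty)$ with $\eta=e_l/\varepsilon$. There (A) gives $Yy\to Y_2(e_l)e_0$ for fixed $\xi$.

Take $s=o$ in (6), and apply first (A) to $x$ and then (B) to $y$. Then $(g_1,h_1)\to(E_{lo},-E_{o\bar l})$, so

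$$\alpha_l\le v(A_{ll}+B_{\bar l\bar l}).$$

Take $s=s(l)$, and apply first (A) to $y$ and then (B) to $x$. Then $(g_1,h_1)\to(E_{s\bar l},-E_{ls})$, so

$$\beta_l\le L(A_{s(l)s(l)}+B_{s(l)s(l)}).$$

Finally, evaluate (4) at $c=\sum_{l=1}^ke_le_l^T$, with all other variables zero. By (5) and the last two estimates,

$$0\le\mathcal Q(g_0,I)+\sum_{l=1}^k(\alpha_l+\beta_l)\le\ell(\tilde X,\tilde S).\qquad\square$$

**Theorem 2**
Let $k,\nu\ge1$ be integers with $n\ge2k+3+\lceil k/\nu\rceil$, and let $v,z,T,L>0$. Suppose that a shadow $K\subseteq\mathbf S^n\times\mathbf S^n$ contains every positive pair whose spectrum consists of $v$, $z$ and $n-2$ copies of $T$. Then $K$ contains a sequence of positive pairs whose spectra converge to a positive vector $\tilde v$ with the following properties.

(a) At least $k+1$ entries of $\tilde v$ are at most $\kappa=v+T^2/L$.

(b) With $t_0=v^2+z^2+(n-2)T^2$,

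$$0<\|\tilde v\|^2-t_0\le k\big((\nu+1)L^2+2L(v+T)\big).$$

*Proof*
Take $j=n-2k-2$, and choose the $s(l)$ so that each position $s$ is used $n_s\le\nu$ times. By Lemmas 5–7, the positive pair $(\tilde X,\tilde S)$ lies in the closure of $N\cdot K$. Spectra are invariant and continuous, so we may take its spectrum as $\tilde v$.

The pair is block diagonal after a permutation. On $\{l,\bar l\}$, $1\le l\le k$, its blocks are

$$\begin{pmatrix}\kappa+L&L\\L&L\end{pmatrix},\qquad\begin{pmatrix}L&0\\0&\kappa\end{pmatrix}.$$

Their product has determinant $L^2\kappa^2$ and trace $L^2+2L\kappa$. They therefore contribute $\lambda$ and $\lambda+L$ to the spectrum, where $\lambda(\lambda+L)=L\kappa$. In particular, $\lambda<\kappa$. Position $o$ still contributes $v$, which proves (a).

Every other middle position contributes $T+n_sL$, and positions $0$ and $\bar0$ are unchanged. Hence

$$\|\tilde v\|^2-t_0=k(L^2+2Lv)+2kLT+L^2\sum_sn_s^2 ,$$

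and (b) follows from $\sum_sn_s^2\le k\nu$. □

### 4.3. The optimal threshold

**Lemma 8**
Let $\psi$ be a kernel, and let $n,k,\nu$ be as in Theorem 2. Suppose that $0<v,T\le1\le L$, that $v+T^2/L\le1$, and that

$$\psi(v)+(n-2)\psi(T)+\psi\big(7L\sqrt{k\nu}\big)\le\tau .$$

Then $\tau_\psi^*(n,\tau)\ge(k+1)\,\psi(v+T^2/L)$.

*Proof*
Let $K$ accept all pairs with $\Psi\le\tau$, and put $\Delta=3L\sqrt{k\nu}$. Write $w_0(z)$ for the diagonal pair of Section 4.2. Since $1+2\Delta\le7L\sqrt{k\nu}$, the test accepts $g\cdot w_0(z)$ for all $g\in GL_n(\mathbb R)$ and $1\le z\le1+2\Delta$.

Let $t_0$ correspond to $z=1+\Delta$. The pair $g\cdot w_0(z)$ is affine in $z$, while its gap is $z^2$ plus a constant. Averaging the accepted triples for $z=1$ and $z=1+2\Delta$ gives $(g\cdot w_0(1+\Delta),\,t_0+\Delta^2)\in K$. Thus the shadow

$$K'=\{w:\ (w,t_0)\in K,\ (w,t_0+\Delta^2)\in K\}$$

contains the orbit of $w_0(1+\Delta)$.

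Apply Theorem 2 to $K'$. The quantity in (b) is positive and at most $6k\nu L^2<\Delta^2$. So the pairs in the resulting sequence eventually satisfy $t_0<\operatorname{tr}(XS)<t_0+\Delta^2$. By convexity, $K$ accepts them. The conclusion follows from (a), because $\psi$ is nonnegative and is nonincreasing on $(0,1]$. □

**Theorem 3**
Let $r\ge e$, $\tau\ge1$ and $0<\varepsilon<1/2$. If integers $k,\nu\ge1$ satisfy

$$n\ge2k+3+\lceil k/\nu\rceil,\qquad k\nu\le\frac{\varepsilon^3\tau}{1201\Lambda^2},$$

then $\tau_r^*(n,\tau)\ge(1-2\varepsilon)(k+1)\tau$. Consequently:

(i) For fixed $n\ge6$ and $r$,

$$\Big\lfloor\frac n2\Big\rfloor-1\le\liminf_{\tau\to\infty}\frac{\tau_r^*}\tau\le\limsup_{\tau\to\infty}\frac{\tau_r^*}\tau\le\frac{n+1}2 .$$

(ii) If $n\to\infty$ and $\tau/(n\Lambda^2)\to\infty$, then $\tau_r^*=(\frac12+o(1))\,n\tau$.

(iii) If $\tau=\Theta(n)$ and $\log r=\Theta(\log n)$, then $\tau_r^*=\Omega(n^2/\log^2n)$ and $\tau_r^*=\mathcal O(n^2)$.

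*Proof*
Choose $v<1$ with $\psi_r(v)=(1-\varepsilon)\tau$, and put $T=1$ and $L=7\Lambda/\varepsilon$. Convexity and Lemma 3(c) give

$$\psi_r(x)\ge(1-2\varepsilon)\tau>0\qquad(v\le x\le v+1/L).$$

In particular, $v+1/L<1$. Also $\psi_r(7L\sqrt{k\nu})\le\frac{49}2L^2k\nu\le\varepsilon\tau$. Lemma 8 proves the first assertion.

The upper bounds in (i)–(iii) come from Theorem 1. For the lower bound in (i), take $k=\nu=\lfloor n/2\rfloor-2$, note that $\tau/\Lambda^2\to\infty$, and then let $\varepsilon\to0$.

For (ii), fix $\nu$ and $\varepsilon$, and take $k=\lfloor(n-4)\nu/(2\nu+1)\rfloor$. This gives $\liminf\tau_r^*/(n\tau)\ge(1-2\varepsilon)\nu/(2\nu+1)$. Now let $\nu\to\infty$ and $\varepsilon\to0$.

In (iii), we have $\Lambda=\Theta(\log n)$. Take $\nu=1$, $\varepsilon=1/4$ and $k=\lfloor cn/\log^2n\rfloor$ with a small constant $c>0$. □

For a fixed update parameter $\theta$ and $\tau=\Theta(n)$, formula (38) of [4] gives $r=\Theta(\sqrt n)$, so (iii) applies.

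## 5. Results for other barrier functions

Put $\Phi_p(X,S)=\operatorname{tr}(XS)^{-p}=\sum_iv_i^{-2p}$. This is the barrier term of a power kernel. For example, $\Phi_1=\operatorname{tr}(X^{-1}S^{-1})$.

**Theorem 4**
Let $n\ge6$, and consider functions on positive pairs.

(a) Let $p>0$. If the epigraph of $H$ is a shadow and $\Phi_p\le H\le\rho\,\Phi_p$, then $\rho\ge\lfloor n/2\rfloor-1$. For rational $p$, such an $H$ exists with $\rho=(n+1)/2$.

(b) For $0<s<1/2$, the hypograph of $\operatorname{tr}(XS)^s$ is not a shadow.

*Proof*
Let a shadow $K$ contain $\{\Phi_p\le1\}$. Apply Theorem 2 with $k=\nu=\lfloor n/2\rfloor-2$, $v>1$, $z=T$ large and $L=T^3$. Letting $T\to\infty$ and then $v\to1$ gives

$$\sup\{\Phi_p(w):\ w\in K\text{ positive}\}\ge\lfloor n/2\rfloor-1\ge2. \tag{7}$$

Taking $K=\{H\le\rho\}$ proves the lower bound in (a). For the upper bound, take $H=G$ in Lemma 4 with $\chi(z)=z^{-2p}$. Its epigraph is a shadow by (2), since negative rational powers are second-order cone representable [2].

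For (b), define $p>0$ by $\frac1{2s}=1+\frac1{2p}$. Let $\mathcal C$ be the set of positive pairs $(A,B)$ with $\operatorname{tr}(AB)^s\ge1$. We use Hölder's inequality for Schatten quasi-norms, which follows from Horn's product inequality [10, Chapter 3]. Applied to

$$A^{1/2}B^{1/2}=(A^{1/2}X^{1/2})(X^{-1/2}S^{-1/2})(S^{1/2}B^{1/2})$$

with exponents $2$, $2p$ and $2$, it gives

$$\tfrac12\big(\operatorname{tr}(AX)+\operatorname{tr}(BS)\big)\ge\Phi_p(X,S)^{-1/(2p)}\qquad\text{for }(A,B)\in\mathcal C .$$

When $X=S$ is diagonal, equality holds with $A=B$ a suitable multiple of $X^{-2p-1}$. By invariance, equality is attained for every positive pair.

If $\mathcal C$ were a shadow, then by Lemma 1 so would be the set of $(X,S)$ satisfying $\operatorname{tr}(AX)+\operatorname{tr}(BS)\ge2$ on $\mathcal C$. Its positive pairs are exactly those with $\Phi_p\le1$, contradicting (7). □

Thus, for $n\ge6$, the semidefinite description of the fidelity ($s=1/2$) extends to no smaller positive exponent.

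## 6. Conclusions and questions for further research

For $n\ge6$ and large thresholds, any problem-independent LMI description of the condition $\Psi_r\le\tau$ loses a factor of about $n/2$. The $2n$ matrix inequalities (2), together with linear inequalities, attain the optimal asymptotic factor up to an additive constant of at most two. The loss arises because a shadow containing all pairs with one small eigenvalue must also contain pairs with about $n/2$ of them.

Three questions remain. The first is the exact factor within the interval of Theorem 3(i). The second is the correct power of $\log n$ in Theorem 3(iii). The third is what happens for $n\le5$, where our lower bound does not apply.
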